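# A Deterministic Approximate Counting Scheme for $m\times n$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that approximates the number of $m\times n$ contingency tables with arbitrary row and column sums within a factor $1\pm\varepsilon$. Its running time is polynomial in $m$, $n$, $1/\varepsilon$ and the binary length of the sums. It needs no sampler and has no failure probability.

## 1 Introduction

Let $r\in\mathbb Z_{>0}^m$ and $s\in\mathbb Z_{>0}^n$ have the same total $N$. We write $\Sigma_{r,s}$ for the set of contingency tables, that is, nonnegative integer matrices, with row sums $r$ and column sums $s$. Computing $|\Sigma_{r,s}|$ is #P-hard already for $m=2$ [10], so one looks for an approximation with relative error $\varepsilon$.

Randomized polynomial-time schemes were found by Dyer and Greenhill [9] for two rows and by Cryan and Dyer [8] for a fixed number of rows. Kijima and Matsui [15] treated all $m,n$ and bounded both the error and the bias of their estimator, assuming an almost uniform sampler. In 2026, OpenAI [17] gave an exact sampler and an unconditional randomized scheme for arbitrary margins; see also Chen and Liu [7].

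Less is known without randomness. Gopalan et al. [13] gave a deterministic fully polynomial scheme when the number of rows is fixed. Barvinok and Hartigan [4] proved an asymptotic formula for smooth margins. For general margins, the capacity bounds of [6, 16] lose a factor exponential in $m+n$. We prove the following.

**Theorem 1.** *There is a deterministic algorithm which, given $r,s$ and $0<\varepsilon<1$, outputs $Z$ with*
$$(1-\varepsilon)|\Sigma_{r,s}|\le Z\le(1+\varepsilon)|\Sigma_{r,s}|$$
*in time polynomial in $m$, $n$, $\log N$ and $1/\varepsilon$.*

Run with accuracy $\varepsilon/4$, this algorithm meets the error and bias bounds of [15, Theorems 6 and 7] unconditionally, with failure probability zero. The degree of the polynomial is a large absolute constant, which we have not computed.

The scheme departs from the Monte Carlo approach in two ways. First, it follows the row-by-row dynamic program, whose exponentially long state vectors we show to be compressible after a rescaling. Second, it solves all the equations of that program together by least squares, so that compression errors do not compound.

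Several ideas are borrowed. Comparison with independent geometric variables follows [4]. The rescaling is a Bethe approximation, modelled on work for permanents [2, 14, 21], and our lower bound joins one edge at a time as in [1]. The correlation inequality combines Efron's monotonicity argument [11] with an induction in the spirit of Feder and Mihail [12]. The compressed format is the tensor train, or boundary matrix product state [18, 20]. Thresholded iterations in this format were studied by Bachmayr and Schneider [3].

Section 2 describes the algorithm. Section 3 proves the properties of the number of tables on which it rests. Section 4 bounds the error and the running time, and Section 5 concludes.

## 2 Deterministic counting algorithm

We first aim at time polynomial in $N$ and $1/\varepsilon$. Section 4.2 reduces the dependence on $N$ to $\log N$.

Let $\gamma_z$ be the geometric law on $\mathbb Z_{\ge0}$ with mean $z$. Its ratio is $\theta(z)=z/(1+z)$, its variance is $v(z)=z(1+z)$, and its entropy is $g(z)=\log(1+z)-z\log\theta(z)$. For a vector $z$ put $v_j=v(z_j)$ and $V(z)=\sum_jv_j$.

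For a positive vector $\alpha$, let $h_u(\alpha)=\sum\alpha^x$, summed over nonnegative integer vectors $x$ of total $u$. We call $\alpha^x/h_u(\alpha)$ the *line law* with *fields* $\alpha$. Every positive vector $z$ with integer total is the mean of a unique line law. Let $H(z)$ be its entropy, and put
$$\varphi(z)=H(z)-\sum_jg(z_j)\le0 .$$
Zero coordinates are ignored in these definitions.

A *line* is a row or a column. Let $K$ be a large absolute constant. If $\min\{m,n\}\le2K$, we count exactly by dynamic programming. Otherwise we call the $2K$ rows with the largest sums *border* rows, and place $K$ of them first and $K$ last. We do the same with the columns. The other lines are *inner*, and a cell is inner if both of its lines are.

Let $z$ maximize
$$F(z)=\sum_{i,j}g(z_{ij})+\sum_{\ell\text{ inner line}}\varphi(z_\ell)$$
over nonnegative real matrices with margins $r,s$. By Lemma 8 below, $z$ is unique, positive and computable. The Lagrange conditions give a factorization $\theta(z_{ij})=\alpha_{ij}\beta_{ij}$ with these properties:

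- An inner row of $z$ is the mean of the line law with fields $\alpha_{i\cdot}$. An inner column is the mean of the line law with fields $\beta_{\cdot j}$.
- On a border row, $\beta_{ij}=x_i$ is constant. On a border column, $\alpha_{ij}=y_j$ is constant.

For a set $B$ of cells in row $i$, put $h_B(u)=h_u(\alpha_B)$ if the row is inner, and $h_B(u)=x_i^{-u}\prod_B(1+z_{ij})$ otherwise. Put
$$\mu_B(u)=h_B(u)\,h_{B^c}(r_i-u)/h_{B\cup B^c}(r_i)\qquad(0\le u\le r_i),$$
understood as the point mass at $r_i$ when $B$ is the whole row. For an inner row, $\mu_B$ is the law of the sum over $B$. For a proper part of a border row, $\mu_B\equiv1$. Columns are treated in the same way, and primes denote column quantities. We have
$$Z_0:=e^{F(z)}=\prod_{\text{lines }\ell}h_\ell(\text{margin of }\ell)\Big/\prod_{i,j}(1+z_{ij}).$$

A *band* consists of the first or the last $t$ rows, where $K\le t\le m-K$. A *corner* consists of the first or the last $k$ columns of a band, where $K\le k\le n-K$. A *block* is a band or a corner. For a block with rows $B_i$ and columns $B'_j$, let $\mu=\bigotimes\mu_{B_i}$ and $\nu=\bigotimes\mu_{B'_j}$, and define
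$$\rho(u,u')=\frac{|\Sigma_{u,u'}|\prod_{\text{block}}(1+z_{ij})}{\prod_ih_{B_i}(u_i)\prod_jh_{B'_j}(u'_j)},\qquad a(u')=\sum_u\mu(u)\rho(u,u').$$

Let $\psi_t=a\sqrt\nu$ for the band of the first $t$ rows, and write $\nu_t$ for this $\nu$. Let $\chi_t(u')$ be the same function for the complementary band, evaluated at $s-u'$. Then
$$\langle\psi_t,\chi_t\rangle=|\Sigma_{r,s}|/Z_0 .$$
Adding a row gives $\psi_t=\mathcal T_t\psi_{t-1}$ and $\chi_{t-1}=\mathcal T_t^*\chi_t$. For a row vector $x$ of total $r_t$, the corresponding matrix entry is
$$\mathcal T_t(u',u'-x)=\frac{\alpha_{t\cdot}^x}{h_{r_t}(\alpha_{t\cdot})}\prod_{j\text{ inner}}\frac{P_j(u'_j,x_j)}{\gamma_{z_{tj}}(x_j)\sqrt{\nu_{t,j}(u'_j)\,\nu_{t-1,j}(u'_j-x_j)}} .$$
Here $P_j(u'_j,x_j)$ is the probability, under the line law of column $j$, that the first $t$ cells sum to $u'_j$ and cell $t$ equals $x_j$.

Let $R=N/\varepsilon$, and let $C_1\ll C_2\ll C_3\ll C_4$ be large constants. Put $\Lambda_0=C_2\log R$. Let $\mathcal T^0_t$ retain only the entries with $x_j\le\Lambda_0(1+z_{tj})$ for all $j$. Write $\mathcal Af=b$ for the system
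$$f_K=\psi_K,\qquad f_t-\mathcal T^0_tf_{t-1}=0\quad(K<t\le m-K).$$

At *cut* $k$, a function of $u'$ is viewed as a matrix indexed by $(u'_1,\dots,u'_k)$ and $(u'_{k+1},\dots,u'_n)$. A function of polynomial rank at every cut has a tensor train representation of polynomial size. In this representation, sums, inner products and singular value decompositions at a cut take polynomial time [18]. The functions $\psi_K$ and $\chi_{m-K}$ have explicit representations of rank at most $(N+1)^K$. Applying $\mathcal T_t^0$ or its adjoint multiplies ranks by at most $N+1$, since only a partial sum of $x$ crosses a cut.

> **Step 1.** Compute $z,\alpha,\beta,Z_0,\psi_K,\chi_{m-K}$, and set $f=0$.
>
> **Step 2.** While $\|\mathcal Af-b\|>R^{-C_1}$, do the following. Replace $f$ by $f-R^{-C_3}\mathcal A^*(\mathcal Af-b)$. Then, for each $t$ and for $k=1,\dots,n-1$ in turn, delete the singular values of $f_t$ at cut $k$ that are below $R^{-C_4}$.
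>
> **Step 3.** Output $Z=Z_0\langle f_{m-K},\chi_{m-K}\rangle$.

## 3 Properties of the rescaled numbers of tables

The algorithm needs a signal that is not too small, vectors that are not too large, and a solution that is compressible. The next theorem supplies all three.

**Theorem 2.** *If $K$ is a sufficiently large constant, there is a constant $C$ such that:*

*(a) $|\Sigma_{r,s}|\ge N^{-C}Z_0$.*

*(b) Every block satisfies $\|a\|_{L^4(\nu)}\le N^C$. In particular, $\|\psi_t\|$ and $\|\chi_t\|$ are $N^{O(1)}$.*

*(c) For every $\Lambda\ge C\log N$ and every cut, $\psi_t$ is the sum of a matrix of nuclear norm at most $e^{C\Lambda}$ and a matrix of Euclidean norm at most $N^Ce^{-\Lambda/6}$.*

The rest of this section proves Theorem 2. The symbols $C,c,\lesssim,\asymp$ involve positive constants. In Lemmas 3–9 these do not depend on $K$.

We use the following standard facts about a log-concave law $p$ on $\mathbb Z$ with mean $\bar x$ and variance $\sigma^2$.

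- We have $\max p\asymp(1+\sigma^2)^{-1/2}$ and $p(x)|x-\bar x|\lesssim1$.
- If $\bar x$ is an integer and $\sigma\ge1$, then $p(x)\asymp1/\sigma$ for $|x-\bar x|\le\max\{1,c\sigma\}$.
- For $|\omega|\le\pi$, the characteristic function has modulus at most $\exp(-c\min\{1,\sigma^2\omega^2\})$.
- If $p$ lives on $\mathbb Z_{\ge0}$, it is dominated by $\gamma_{\bar x}$ in the convex order.

Let $D(y\|z)$ be the relative entropy of $\gamma_y$ from $\gamma_z$. Let $L_z$ be the centred logarithmic moment generating function of $\gamma_z$, and put $\Theta(x)=\min\{x^2,|x|\}$. Direct calculation gives
$$D(y\|z)=\sup_\tau\{\tau(y-z)-L_z(\tau)\},\qquad L_z(\tau)\le C_Bv(z)\tau^2\ \text{ if }|\tau|\le B,\ z|e^\tau-1|\le\tfrac12, \tag{1}$$
$$\partial_y^2D(y\|z)=1/v(y),\qquad D(y\|z)\ge\Gamma-1-\log\Gamma\gtrsim\Theta(\log\Gamma)\ \text{ for }\Gamma=\tfrac{1+y}{1+z}. \tag{2}$$
For a vector $\delta$, we write $|\delta|$ for its Euclidean norm and $\bar\delta$ for the sum of its coordinates.

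### 3.1 Negative correlation

Consider a directed multigraph whose edges carry finitely supported log-concave weights $w_e$ on $\mathbb Z$, without internal zeros. Let $W(b)=\sum\prod_ew_e(X_e)$, summed over integer flows $X$ with net outflow vector $b$.

**Lemma 3.** *For any vertices $o,p,q$, not necessarily distinct,*
$$W(b)\,W(b+e_p+e_q-2e_o)\le W(b+e_p-e_o)\,W(b+e_q-e_o).$$

*Proof.* By adding edges of weight $\mathbf 1_{\{0\}}$ and taking limits, we may assume that the graph is connected and the weights are positive with Gaussian decay. We induct on the number of edges, and call $o$ the centre of the inequality. Loops factor out, and we may assume $p\ne o$.

Suppose that an edge from $p$ to $k$, of weight $w$, is not a bridge. Let $G(l,t,y)$ be the value of $W$ for the graph without this edge, at
$$b+l(e_p-e_o)+t(e_k-e_o)+y(e_q-e_o).$$
We must show that the mean of $G(l,t,1)/G(l,t,0)$, under the law proportional to $w(t)G(l,t,0)$ on $\{l+t=x\}$, is nonincreasing in $x$.

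By induction with centre $p$, the variable $t$ increases with $x$ in the likelihood ratio order. By induction with centre $k$ and log-concavity of $w$, so does $l$. Hence the laws at $x$ and $x+1$ can be coupled so that neither coordinate decreases. By induction with centre $o$, the ratio is nonincreasing in both coordinates.

Otherwise some bridge from $p$ to $k$ separates $p$ from $o$. Then $W$ is the product of a factor from the side of $p$, the weight of the bridge, and a factor from the side of $o$. Adding $e_p-e_o$ fixes the first factor, raises the bridge flow by one, and adds $e_k-e_o$ in the last factor. The claim follows from log-concavity and induction. ∎

Lemma 3 has the following consequences for a random flow. The flow on one edge is log-concave. On parallel edges with a given total, each flow increases stochastically with the total. Flows $X_j$ on edges leaving a common vertex satisfy
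$$\mathrm E\prod f_j(X_j)\le\prod\mathrm Ef_j(X_j)$$
if the $f_j\ge0$ are all nondecreasing or all nonincreasing. For indicators of half-lines, this follows by applying the lemma to two edges at a time, since such indicators are log-concave weights. General $f_j$ are mixtures of these indicators.

If these flows are nonnegative with means $z_j$, then Cauchy–Schwarz and the convex order give, for all real $t_j$,
$$\mathrm E\exp\Big(\tfrac12\sum_j\big[t_j(X_j-z_j)-L_{z_j}(t_j)\big]\Big)\le1. \tag{3}$$

We need a stronger bound for conditional means. Suppose that $\alpha_k\ge\alpha_i$ in a line law. Given the sum over any set containing both cells, $X_i$ has the law of $\min\{X_k,G\}$, where $G$ is independent and $\Pr[G\ge x]=(\alpha_i/\alpha_k)^x$.

Now let $X_{kj}$ be flows leaving a common vertex, with means $z_{kj}$. Suppose that, given the sums $u'_j=\sum_kX_{kj}$, each column has a line law with fields nonincreasing in $k$. Put $\delta_{ij}=\mathrm E[X_{ij}\mid u']-z_{ij}$. For rows $i_l$ and disjoint sets $S_l\subseteq\{1,\dots,i_l\}$, we have
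$$\mathrm E\exp\Big(\tfrac12\sum_l|S_l|\sum_j\big[t_{lj}\delta_{i_lj}-L_{z_{i_lj}}(t_{lj})\big]\Big)\le1. \tag{4}$$
Indeed, for $k\in S_l$ replace $X_{kj}$ by a copy $\min\{X_{kj},G_{kj}\}$ of $X_{i_lj}$. The proof of (3) applies to these copies. Jensen's inequality conditional on $u'$ then gives (4).

### 3.2 A single line

Consider a line law with total $r\ge1$ and mean $z$. Scale its fields so that $\alpha_j=\theta(\tilde z_j)$ with $\sum\tilde z_j=r$. We call $\tilde z$ the *saddle vector*. Let $\Pi$ be the law of a sum of independent variables with laws $\gamma_{\tilde z_j}$.

**Lemma 4.** *Put $V=V(z)$.*

*(a) We have $z_j\asymp\tilde z_j$ and $|z_j-\tilde z_j|\lesssim v_j/\sqrt V$. Also $\log(\theta(z_j)/\alpha_j)=\tau_0+O(z_j/V)$, where $|\tau_0|\lesssim V^{-1/2}$.*

*(b) $\varphi(z)=-\frac12\log V+O(1)$.*

*(c) For every $\delta$, $\ \mathrm{Var}\big(\sum\delta_jX_j/v_j\big)\le\sum\delta_j^2/v_j+C(|\delta|^2+|\delta||\bar\delta|)/V$.*

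*(d) Along the line, $z_j$ increases with $\alpha_j$, and $\theta(z_j)/\alpha_j$ does not increase.*

*Proof.* The sequence $e_l=\Pi(r-l)/\Pi(r)$ is log-concave, and
$$\Pr[X_j\ge l,\ X_k\ge l']=\alpha_j^l\alpha_k^{l'}e_{l+l'}\quad(j\ne k).$$
Thus $z_j=\sum_{l\ge1}\alpha_j^le_l$ and $\theta(z_j)/\alpha_j=\sum_{l\ge0}\alpha_j^le_{l+1}/\sum_{l\ge0}\alpha_j^le_l$. This gives (d). Moreover $e_l\lesssim1$, and $e_l\asymp1$ for $l\le\max\{1,c\sqrt{V(\tilde z)}\}$. Hence $z_j\asymp\tilde z_j$ and $\Pi(r)\asymp V^{-1/2}$.

On the contour $\zeta=|\omega|/10+\mathrm i\omega$, $|\omega|\le\pi$, put $w=e^\zeta-1$ and $\Gamma_j=1/(1-\tilde z_jw)$, and define
$$\langle f\rangle=\frac1{2\pi \mathrm i\,\Pi(r)}\int f\,e^{-r\zeta}\prod_j\Gamma_j\,d\zeta .$$
No pole lies between this contour and the imaginary axis, so $\langle e^{l\zeta}\rangle=e_l$. Write $\tilde v_j=v(\tilde z_j)$. We have
$$|\Gamma_j|^{-2}=\big(1-\tilde z_j(e^{|\omega|/10}-1)\big)^2+4\tilde v_je^{|\omega|/10}\sin^2(\omega/2)\ge1-\tilde z_j|\omega|/5+\tilde v_j\omega^2/3 .$$
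So $|\Gamma_j|\lesssim1$. Treating $\tilde v_j\omega^2\le1$ and $\tilde v_j\omega^2>1$ separately, we also get
$$|\Gamma_je^{-\tilde z_j\zeta}|\le\exp\big(-c\tilde v_j\omega^2/(1+\tilde z_j|\omega|)\big).$$
The product of these bounds is at most $\exp(-cV\omega^2/(1+\sqrt V|\omega|))$. Therefore $|f|\le|w|^k$ implies $\langle f\rangle=O(V^{-k/2})$ for $k\le4$.

Put $A_j=\tilde z_j(1+w)\Gamma_j=\tilde z_j+\tilde v_jw+\tilde v_j\tilde z_jw^2\Gamma_j$. Then $z_j=\langle A_j\rangle$, and
$$\frac{1+z_j}{1+\tilde z_j}=\langle\Gamma_j\rangle=1+O(z_j/\sqrt V),\qquad\frac{\theta(z_j)}{\alpha_j}=1+\frac{\langle w\Gamma_j\rangle}{\langle\Gamma_j\rangle}=e_1+O(z_j/V).$$
This proves (a), with $\tau_0=\log e_1$. Part (b) follows from $\varphi(z)=\log\Pi(r)+\sum D(z_j\|\tilde z_j)$.

For (c), put $t_j=\delta_j/v_j$. We have $\mathrm EX_jX_k=\langle A_jA_k\rangle$ for $j\ne k$, and $\mathrm EX_j(X_j-1)=2\langle A_j^2\rangle\le2z_j^2$. Hence
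$$\mathrm{Var}(t\cdot X)\le\sum t_j^2v_j+\Big\langle\Big(\sum t_j(A_j-z_j)\Big)^2\Big\rangle .$$
Now $\sum t_j(A_j-\tilde z_j)=xw+O(|\delta|\sqrt V|w|^2)$, where $x=\sum\delta_j\tilde v_j/v_j$. Since $\tilde v_j/v_j=1/e_1+O(z_j/\sqrt V)$, we have $|x|\lesssim|\bar\delta|+|\delta|$. The coefficient of $x^2$ in the last average is $e_2-e_1^2\le0$. The other terms are $O((|x||\delta|+|\delta|^2)/V)$. ∎

Next we compare relative entropy from a line law with relative entropy from independent geometric laws. Fix a set $T$ of cells, a *base* vector $z$, a *scale* $V\ge\max\{1,V(z_T)\}$ and a small $\eta>0$. For $y=z+\delta$ on $T$, define
$$e(y)=\sum_{j\in T}\Big[\Theta\Big(\frac{\delta_j}{\sqrt V}\Big)+\frac{v_j}V\,\Theta\Big(\log\frac{1+y_j}{1+z_j}\Big)\Big],$$
$$\mathcal C(x)=\min\Big\{\frac{\eta x^2}{V_*},\frac{C_0|x|}{\sqrt V}\Big\},\qquad\mathcal E(y)=A\,e(y)+\mathcal C(\bar\delta).$$
Here $V_*=V(z_T)+\eta^2V$, the constant $C_0$ is large and absolute, and $A=A(\eta)$ is large.

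Let $T\subsetneq B$ be sets of cells of the line, and condition on the sum over $B$ being $u$. This gives a line law on $B$, with mean $z^u$ and saddle vector $\tilde z^u$. Both vectors are zero if $u=0$. With $\tilde u=\sum_B\tilde z_j$, put
$$I(u)=\sum_BD(\tilde z^u_j\|\tilde z_j)=\sup_\tau\Big\{\tau(u-\tilde u)-\sum_BL_{\tilde z_j}(\tau)\Big\}.$$
Let $\Pi_B$ be the law of the sum of the independent $\gamma_{\tilde z_j}$ over $B$. If $y$ is a vector on $B$ of total $u$, the relative entropy of the line law with mean $y$ from the conditioned law is
$$\mathcal D(y)=\log h_u(\alpha_B)-y\cdot\log\alpha-H(y)=\sum_BD(y_j\|\tilde z_j)+\log\Pi_B(u)-\varphi(y). \tag{5}$$
Let $\mathcal K(y_T)$ be the minimum of $\mathcal D$ over the coordinates outside $T$.

**Lemma 5.** *Let $\eta$ be sufficiently small.*

*(a) With base $z$ and scale $V=1+V(z_B)$,*
$$\mathcal K(y)\ge\sum_TD(y_j\|z_j)-\mathcal E(y)-CI(u)-C_\eta,$$
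*where $C$ does not depend on $\eta$.*

*(b) If $B$ is the whole line, then with base $z$ and scale $V=V(z)$,*
$$\mathcal K(y)\ge\sum_TD(y_j\|z_j)-\mathcal E(y).$$

*Proof.* (a) Write $I=I(u)$. The choices $\tau=\pm c/\sqrt V$ and $e^\tau=u/(1+u)$ give
$$|u-\tilde u|\lesssim(1+I)\sqrt V,\qquad\log\frac{1+\tilde u}{1+u}\lesssim1+I. \tag{6}$$
All coordinates of $\tilde z^u-\tilde z$ have the same sign, so $V(\tilde z^u)\lesssim(1+I)^2V$. Also $\Pi_B(u)\asymp e^{-I}(1+V(\tilde z^u))^{-1/2}$. By Lemma 4(b),
$$\log\Pi_B(u)-\varphi(y)\ge-C(1+I)-\tfrac12\log\frac V{1+V(y)} .$$

Let $S=\sum(1+\tilde z_j)^2$, summed over the cells of $B$ with $\tilde z_j\ge1$. Then $V\asymp1+\tilde u+S$. If $S\le1+\tilde u$, the last logarithm is at most $C(1+I)$ by (6).

Otherwise put $p_j=(1+\tilde z_j)^2/S\lesssim v_j/V$ on these cells. Over these cells, $\sum(1+y_j)^2\lesssim\tilde u+V(y)$. So (6) and Jensen's inequality give
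$$\tfrac12\log\frac V{1+V(y)}\le C(1+I)+\sum p_j\log_+\frac{1+\tilde z_j}{1+y_j}.$$
By (2), a term outside $T$ is at most $p_j+D(y_j\|\tilde z_j)$. The terms in $T$ sum to $O(1+e(y))$.

By Lemma 4(a), replacing $\tilde z$ by $z$ in $\sum_TD$ costs $O((|\bar\delta|+|\delta|)/\sqrt V)$. Also $|\delta|/\sqrt V\lesssim1+e(y)$. Thus
$$\mathcal K(y)\ge\sum_TD(y_j\|z_j)-C\big(1+I+e(y)+|\bar\delta|/\sqrt V\big), \tag{7}$$
which implies (a).

(b) Now $I=0$. Let $c$ be a small absolute constant, and let $c_\eta$ be small in terms of $\eta$. If $|\delta|^2>c_\eta V$, then (7) suffices for large $A$. If $V(z_T)<\eta^2V$ and $|\bar\delta|>c\sqrt V$, then $\mathcal C(\bar\delta)=C_0|\bar\delta|/\sqrt V$, and (7) suffices again.

In the remaining cases, follow the segment $z_T+t\delta$, $0\le t<1$. The minimizing line law has its fields changed only on $T$. Let $z(t)$ be its mean. We claim that $V(z(t))\gtrsim\eta^2V$.

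Note that $\sqrt{V(\cdot)}=\sqrt{r+|\cdot|^2}$ is 1-Lipschitz on vectors of total $r$. If $V(z_T)\ge\eta^2V$, the coordinates in $T$ already give the claim. Otherwise, the conditional means outside $T$ are nondecreasing in their total. Their $\ell_1$ change is therefore at most
$$|\bar\delta|+\sqrt{V(z_T)}+\sqrt{V(z_T+t\delta)}\le\sqrt V/4,$$
and the claim follows.

The Hessian of $\mathcal K$ is the inverse covariance matrix of $X_T$. By Lemma 4(c), the second derivative of $\mathcal K$ along the segment is at least
$$\sum_T\delta_j^2/v(z_j(t))-C_\eta(|\delta|^2+|\delta||\bar\delta|)/V.$$
Integrate twice and use (2). The error is at most $\mathcal E(y)$ when $c_\eta$ is small and $A$ is large. ∎

The next lemma absorbs $\mathcal E$ into a small multiple of relative entropy. Put $d(x)=\sup_\tau\{\tau x-\sum_TL_{z_j}(\tau)\}$.

**Lemma 6.** *For each $0<\lambda<1$ there is $C_\lambda\ge1$ with the following property. Let $\eta$ be small in terms of $\lambda$, and let $\kappa$ be small in terms of both. If $v(z_j),v(\hat z_j)\le\kappa V$ on $T$, then for all $y$ and $x$,*
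$$\mathcal E(y)\le\lambda\sum_TD(y_j\|\hat z_j)+C_\lambda\mathcal E(\hat z),\qquad C_\lambda\mathcal C(x)\le\lambda d(x).$$

*Proof.* Put $\Delta=y-\hat z$ and $\delta=\hat z-z$. Both $\Theta$ and $\mathcal C$ satisfy $f(x+x')\le4f(x)+4f(x')$. So it suffices to bound the terms involving $\Delta$.

Use (1) with $|\tau|\le B/\sqrt V$. For any fixed $B$ and small enough $\kappa$, it gives $D(y_j\|\hat z_j)\ge\frac B2\Theta(\Delta_j/\sqrt V)$. Together with (2), this bounds the terms coming from $Ae$ by $\frac\lambda2\sum D(y_j\|\hat z_j)$.

For every $x$, some $|\tau|\le2C_0/\sqrt V$ satisfies $\mathcal C(x)\le\tau x-\tau^2V_*/(4\eta)$. By (1), with $C'$ depending only on $\lambda$,
$$4\mathcal C(\bar\Delta)\le\tfrac\lambda2\sum D(y_j\|\hat z_j)+\tau^2\big(C'V(\hat z_T)-V_*/\eta\big).$$
Suppose that the last term is positive. Then $V(\hat z_T)\ge V_*/(C'\eta)\ge4V(z_T)$, so $V(\hat z_T)\le2\bar\delta+4|\delta|^2$. The term is $O_\lambda(V(\hat z_T)/V)$. This is $O_\lambda(\mathcal C(\bar\delta))$ if $\bar\delta\ge V(\hat z_T)/4$, and $O_\lambda(e(\hat z))$ otherwise.

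This proves the first inequality. The same choice of $\tau$, with $\eta$ smaller, proves the second. ∎

### 3.3 An upper bound for arbitrary margins

Let $b_j\ge0$ be log-concave weights on $\{0,\dots,N\}$. For a column vector $y$, let $H_j(y)$ be the maximum of the entropy plus $\mathrm E\log b_j(\text{total})$ over laws with mean $y$.

**Lemma 7.** *Let $u$ have total at most $N$, and consider tables with at most $N$ rows and columns. If the sum below is nonzero, there is a nonnegative matrix $y$ with row sums $u$ such that*
$$\log\sum_{u'}|\Sigma_{u,u'}|\prod_jb_j(u'_j)\le\sum_i\varphi(y_{i\cdot})+\sum_jH_j(y_{\cdot j})+O(\log N).$$

*Proof.* Order the rows by decreasing sum. Let $K_0$ be a large constant. Call the $K_0$ columns of a table with the largest sums *free*, or all columns if there are fewer. Classify tables by the positions and sums of their free columns. There are $N^{O(1)}$ classes.

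Let $y$ be the weighted mean of the heaviest class, and delete its zero lines. Let $T$ be the set of columns that are not free. Condition on the cellwise sum of two parallel lines, on their totals, and on all other cells. Symmetry and monotonicity in the total show that the line with the larger total has larger means. Hence $y$ is nonincreasing down each column, and in each row the free cells are the largest.

Let $E_i$ be the maximum of the entropy plus $\mathrm E\sum_T\log b_j$ over laws with mean $y$ in which each row $k>i$ has sum $u_k$. Each free column has $\varphi=O(\log N)$ by Lemma 4(b). So it suffices to prove
$$E_{i-1}-E_i-\varphi(y_{i\cdot})\lesssim\begin{cases}\log N&\text{always},\\1&i\ge8,\\1/i&i\ge C\log N.\end{cases} \tag{8}$$
The first case follows from $E_{i-1}\le E_i$.

Fix $i\ge8$. Write $z=y_{i\cdot}$, $V=V(z)$ and $X_j=X_{ij}$. The law $\pi$ attaining $E_i$ is an exponential tilt of $\prod_Tb_j$. Here $b_j$ is restricted to one point if the mean column sum is an endpoint of its support.

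Under $\pi$, the free cells in rows $1,\dots,i$ are independent geometric variables. The other cells form a flow as in Section 3.1, and those in rows $1,\dots,i$ leave a common vertex. Condition on $u'_j=\sum_{k\le i}X_{kj}$ for $j\in T$. The $X_j$ are then independent, with log-concave laws $P_j$ and means $\hat z_j=z_j+\delta_j$. Inequality (4) applies with $S=\{1,\dots,i\}$.

A geometric variable is the sum of a geometric variable with any smaller ratio and an independent remainder. So $P_j$ is the law of one part of a uniform composition of a random total $Y$ into $i$ parts, where $\mathrm EY=i\hat z_j$. Thus
$$\mathrm E_{P_j}\binom Xl=\frac{\mathrm E\,Y(Y-1)\cdots(Y-l+1)}{i(i+1)\cdots(i+l-1)}\ge\Big(\frac{(i\hat z_j-l+1)_+}{i+l-1}\Big)^l,$$
and so
$$0\le\hat z_j^{\,l}-\mathrm E_{P_j}\binom Xl\le l(l-1)\hat z_j^{\,l-2}v(\hat z_j)/i\qquad(l\ge2). \tag{9}$$
In particular $P_j$ has variance at least $v(\hat z_j)/2$. The sum of row $i$ is therefore log-concave with variance at least $V/2$. It equals $u_i$ with probability $O(V^{-1/2})$, which proves the second case of (8).

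For the third case, let $f$ be the density of the line law with mean $z$ with respect to $\bigotimes\gamma_{z_j}$. Every law feasible for $E_{i-1}$ has $\mathrm E\log f=-\varphi(z)$. The variational formula for relative entropy gives
$$E_{i-1}\le E_i+\varphi(z)+\log\mathrm E_\pi f .$$

Fix a small constant $c_0$. Call $u'$ *good* if $|\delta_j|\le c_0(1+z_j)$ on $T$ and $|\bar\delta|\le c_0\sqrt V$. Then $\sum|\delta_j|\le3V$, and so $|\delta|^2\lesssim c_0V$. By (4),
$$\Pr[\text{not good}]\lesssim Ne^{-ci},\qquad\mathrm E(|\delta|^2+\bar\delta^2)\lesssim V/i. \tag{10}$$

Let $\tilde z$ be the saddle vector of $z$, and put $\sigma_j=\theta(\tilde z_j)/\theta(z_j)$. After the free cells are integrated out, $f\lesssim\sqrt V\prod_T\sigma_j^{X_j-z_j}$. The product has bounded second moment by (3), since $|\log\sigma_j|\lesssim V^{-1/2}$ and $v_j\le V/K_0$. So the $u'$ that are not good contribute $O(1/i)$ to $\mathrm E_\pi f$ when $i\ge C\log N$.

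Let $u'$ be good, and first replace each $P_j$ by $\gamma_{\hat z_j}$. The logarithm of the mean of $f$ becomes
$$\max_x\Big\{\sum_TD(x_j\|z_j)-\sum_TD(x_j\|\hat z_j)-\mathcal K(x)\Big\}\lesssim\mathcal E(\hat z)\lesssim\frac{|\delta|^2+\bar\delta^2}V,$$
by Lemmas 5(b) and 6 with fixed parameters. By (10), this contributes at most $1+O(1/i)$.

It remains to bound the effect of the replacement. Let $G_z$ and $\hat P_j$ be the generating functions of $\gamma_z$ and $P_j$. Then
$$\mathrm E[f\mid u']=\frac1{2\pi\Pi(u_i)}\int_{-\pi}^\pi e^{-\mathrm iu_i\omega}\prod_{j\notin T}G_{\tilde z_j}(e^{\mathrm i\omega})\prod_{j\in T}\frac{\hat P_j(\sigma_je^{\mathrm i\omega})}{G_{z_j}(\sigma_j)}\,d\omega .$$
By the convex order, $(G_{\hat z_j}(w)-\hat P_j(w))/(w-1)^2$ has nonnegative coefficients. Evaluate it at $w=1+C/\sqrt V$ using (9). This gives
$$|G_{\hat z_j}-\hat P_j|(\sigma_je^{\mathrm i\omega})\lesssim v(\hat z_j)(\omega^2+1/V)/i .$$
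Both laws, tilted by $\sigma_j$, are log-concave with variance $\gtrsim v(\hat z_j)$. So both generating functions have modulus at most $G_{\hat z_j}(\sigma_j)\exp(-c\min\{1,v(\hat z_j)\omega^2\})$. By Lemma 4(a) and goodness, $\prod_TG_{\hat z_j}(\sigma_j)/G_{z_j}(\sigma_j)\lesssim1$.

Let $\hat V=V(\hat z_T)$, and let $v_1$ be the largest variance of a free cell. Six other free cells and the cells of $T$ together give decay $O((1+\hat V\omega^2)^{-3})$. Replacing the factors one at a time therefore changes the mean by at most
$$\frac{C\sqrt V}i\int\frac{\hat V(\omega^2+1/V)\,d\omega}{(1+v_1\omega^2)^{1/2}(1+\hat V\omega^2)^3}\lesssim\frac{\sqrt V}i\Big(\frac1{\sqrt{v_1+\hat V}}+\frac{\sqrt{\hat V}}V\Big)\lesssim\frac1i,$$
because $v_1+\hat V\asymp V$. This proves (8). ∎

### 3.4 The maximizer of $F$

From now on $z,\alpha,\beta$ are as in Section 2. Let $W_i$ and $W'_j$ be the values of $V$ on the whole row $i$ and the whole column $j$ of $z$. Every statement about rows has a counterpart for columns.

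**Lemma 8.** *(a) The maximizer $z$ is unique and satisfies $z_{ij}\gtrsim N^{-2}$. The numbers $z,\alpha,\beta$ can be computed to $p$ bits in time polynomial in $N$ and $p$.*

*(b) There are positive $x_i,y_j$ with $\theta(z_{ij})\asymp x_iy_j$ for all cells.*

*(c) If $j,k$ are inner columns with $s_j\ge s_k$, then $z_{ij}\ge z_{ik}$ for all $i$.*

*(d) Let a part $B$ of an inner row meet an inner column $j$ and a border column $k$. Then $z^u_{ik}\gtrsim\min\{z^u_{ij},\sqrt{W'_j}\}$ for all $u$. In particular, $z_{ik}\gtrsim z_{ij}$.*

*Proof.* The gradient of $\varphi$ is bounded by Lemma 4(a), while $g'(0)=\infty$. So every maximizer is positive and satisfies the Lagrange conditions. By Lemma 4(a) again, there are $x_i,y_j$ with
$$\beta_{ij}=x_i\exp\big(O(W_i^{-1/2})\big),\qquad\alpha_{ij}=y_j\exp\big(O(W_j'^{-1/2})\big).$$
This proves (b). Every line has a cell with $\theta\gtrsim1/N$, and always $\theta\le1$. Hence (b) gives $z_{ij}\gtrsim N^{-2}$.

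The covariance matrix of a line law has zero row sums and nonpositive off-diagonal entries. So it is at most $2\,\mathrm{diag}(\mathrm{Var}X_j)$. The formulas in the proof of Lemma 4 give
$$v_j-\mathrm{Var}X_j=2\sum_{l,l'\ge1}\alpha_j^{l+l'}(e_le_{l'}-e_{l+l'})\ge2\Pr[X_j\ge1]\Pr[X_j=r].$$
Thus $H-\frac12\sum g$ is strictly concave on each line, and so is $F$. On $\{z\ge cN^{-2}\}$, the modulus of strong concavity is at least $\exp(-N^{O(1)})$. Evaluating $H$ and its gradient is a maximum entropy problem whose partition function $h_r$ is computable; see [19]. The ellipsoid method now gives (a).

For (c), suppose $z_{ij}<z_{ik}$ for some $i$. Along each row, $\beta$ is a nonincreasing function of $z$, by Lemma 4(d). So we may choose such an $i$ that also maximizes $\beta_{ij}/\beta_{ik}$ over all rows. Rescale the two columns' fields to agree in row $i$. Then column $j$ has smaller or equal fields in all other rows, and at least as large a total. By Section 3.1, both changes can only raise the mean in row $i$. This is a contradiction.

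For (d), we have $s_k\ge s_j$, so $z_{ik}\ge z_{ij}$ in some row. In that row $\alpha_{ik}\ge\alpha_{ij}$. Hence $\alpha_{ik}\ge\alpha_{ij}\exp(-C/\sqrt{W'_j})$ in every row. This implies $1/\tilde z^u_{ik}\lesssim1/\tilde z^u_{ij}+1/\sqrt{W'_j}$. Now use Lemma 4(a). ∎

Fix a block and one of its inner lines. Let $B$ be the cells of the line in the block, and let $T$ be the inner ones. Put
$$M=\sum_Bz_j,\qquad V^\circ=V(z_T)+\min\{1,M\}.$$
Let $\xi(u)\ge1$ be the least number such that, for all $j\in T$,
$$|z^u_j-z_j|\le v_j\sqrt{\frac\xi{V^\circ}},\qquad\Big|\log\frac{1+z^u_j}{1+z_j}\Big|\le z_j\sqrt{\frac\xi{V^\circ}},\qquad\Big(\frac{v(z^u_j)}{v_j}\Big)^k\le\xi\,\frac{V(z^u)}{V^\circ}\quad(k=1,2). \tag{11}$$

**Lemma 9.** *Let $K\ge100$. Under $\mu_B$, we have $\Pr[I\ge x]\lesssim e^{-x}$ and $\mathrm E\xi\lesssim1$. If $J$ exceeds a large constant and $I(u)\le3\log J$, then one of the following holds:*

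- *$M\ge J^{-1/2}$ and $\xi(u)\lesssim J^{0.6}$;*
- *$M<J^{-1/2}$, $u\lesssim1$ and $\xi(u)\lesssim1/M$.*

*Proof.* Let $r$ be the total of the whole line, and let $W$ be its value of $V$. Then $\mu_B(u)\asymp\sqrt W\,\Pi_B(u)\Pi_{B^c}(r-u)$. The last factor is $O(W^{-1/2})$ if $B^c$ carries half of the variance, or if $|u-\tilde u|\ge c\sqrt W$. In the remaining case $I(u)\lesssim1$. So the tail bound follows from Chernoff's bound for $\Pi_B$.

For some $w\ge-1$, and with $\Gamma_j=1/(1-\tilde z_jw)$, we have
$$\tilde z^u_j=\tilde z_j(1+w)\Gamma_j=\tilde z_j+\tilde v_jw\Gamma_j,\qquad\frac{1+\tilde z_j^u}{1+\tilde z_j}=\Gamma_j,\qquad v(\tilde z^u_j)=\tilde v_j(1+w)\Gamma_j^2 .$$

Suppose $M\ge1$, and put $G=1+|w|\max_T\tilde z_j$. By (2), $\Gamma_j\lesssim1+I$. If $w\ge0$, then $G\le2$. If $w<0$, then (2) on $K$ border cells, together with Lemma 8(d), gives $G\lesssim e^{I/K}$. Again by (2),
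$$I\gtrsim\sum_B\tilde v_jw^2\min\{\Gamma_j^2,1/(1+w)\}.$$
Hence $|w|\lesssim1+I$ and $w^2V^\circ\lesssim G^2(1+I)^2$. For $u\ge1$ we also have $V(z^u)\gtrsim\max\{1,(1+w)V(z_T)/G^2\}$, so
$$(1+w)V^\circ/V(z^u)\lesssim G^2(1+I).$$
Pass from $\tilde z^u$ to $z^u$, and from $\tilde z$ to $z$, by Lemma 4(a). We obtain $\xi\lesssim G^2(1+I)^C\lesssim e^{I/30}$.

Suppose $M<1$. Then $V^\circ\asymp M$ and $\xi(0)\lesssim1$. For $u\ge1$ we have $1+w\lesssim u/M$ and $\Gamma_j\le1+u$, so $\xi\lesssim(1+u)^C/M$. By (3), $\mathrm E(e^{cu}-1)\lesssim M$, and hence $\mathrm E\xi\lesssim1$. Finally, $u\lesssim1+I$ by (6), and the definition of $I$ gives $I\ge u\log(c/M)-C$. These bounds yield the two alternatives. ∎

### 3.5 Proof of Theorem 2

We fix a small $\lambda$, then $\eta$ and $\kappa$ as in Lemma 6, and then a large $K$. In a block, inner rows and inner columns are numbered $1,2,\dots$ by decreasing margin. The sums of the border lines take $N^{O(1)}$ values, so it is enough to bound expectations over the inner sums.

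**Proof of (a).** To *cut* a cell $e$ means to give its row and its column separate values in that cell. For a set $S$ of cut cells, give each such value $x$ the weight $e^{t(x-z_e)}$, with its own parameter $t$. Let $\Phi(S)$ be the infimum over these parameters of the logarithm of the total weight, minus $\sum_Sg(z_e)$.

Then $\Phi(\emptyset)=\log|\Sigma_{r,s}|$. When all cells are cut, $\Phi$ equals $F(z)+\sum_{\text{border}}\varphi\ge F(z)-O(\log N)$. So it suffices to show that cutting one more cell cannot increase $\Phi$.

Fix the other parameters. Let $G(x,x')$, for $0\le x,x'\le N$, be the weight when the two values in the cell are $x$ and $x'$. This is the weight of a network in which the halves of cut cells end at an extra vertex. As in Lemma 3, we may assume $G>0$.

Define $f_1,f_2$ by
$$f_1(x+1)-f_1(x)=\log\frac{G(x+1,x)}{G(x,x)},\qquad f_1(x)+f_2(x)=\log G(x,x).$$
Lemma 3, centred at the extra vertex, makes $\log G$ supermodular. Hence $\log G(x,x')\le f_1(x)+f_2(x')$. Centred at the row and at the column, it makes $f_1$ and $f_2$ concave. Put
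$$\Psi(p,q)=\min_t\log\sum_xe^{pf_1(x)+qf_2(x)+t(x-z_e)} .$$
Then $\partial_p\partial_q\Psi$ is the covariance of the residuals of $f_1$ and $f_2$ after linear regression on $x$.

This covariance is nonnegative. Indeed, the residual of $f_1$ is concave, so it is nonnegative on an interval and nonpositive outside. Subtracting a suitable chord gives $f_2$ the same sign pattern. Therefore
$$\Psi(1,0)+\Psi(0,1)\le\Psi(0,0)+\Psi(1,1)\le g(z_e)+\log\sum_xG(x,x),$$
as required. ∎

For (b) and (c) we combine Lemma 7 with the identity
$$\log(1+z_{ij})-g(y)=D(y\|z_{ij})+y\log\alpha_{ij}+y\log\beta_{ij}.$$
If $\rho(u,u')>0$, we obtain a matrix $y$ with margins $u,u'$ such that
$$\log\rho(u,u')\le O(\log N)+\sum_{\text{cells}}D(y_{ij}\|z_{ij})-\sum_{\text{lines}}\mathcal D_\ell . \tag{12}$$
For an inner line, $\mathcal D_\ell$ is given by (5). For a border line, $\mathcal D_\ell\ge\sum D(y\|z)$ over its cells, because $H\le\sum g$.

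We may instead apply Lemma 7 to the transposed block, with the log-concave weights $\mu_{B_i}/h_{B_i}$. This gives (12) for $\log a(u')$. In that version, an inner row contributes at least the function $\mathcal K$ of the whole row, with $T$ its inner cells in the block.

**Proof of (b).** Put $J=K+j$. Call an inner column $j$ *normal* if $I'_j(u'_j)\le3\log J$, and *exceptional* otherwise. Let $\hat z$ be the conditional mean on normal columns, and let $\hat z=z$ on exceptional ones.

For a normal column, (3) gives $\mathcal K\ge\frac12\sum_iD(y_{ij}\|\hat z_{ij})$. For any column, Lemmas 5(a) and 6 give
$$\mathcal K\ge\tfrac12\sum_iD(y_{ij}\|z_{ij})-CI'_j-C_\eta. \tag{13}$$
Since $\mathcal K\ge0$, we may multiply the right sides of these bounds by $2\lambda$.

For the rows we use Lemma 5(b) and then Lemma 6, with scale $W_i$. To check the hypothesis, note that $v_{ij}\lesssim W_i/J$ by Lemma 8. By Lemma 9, either $(\hat z_{ij}-z_{ij})^2\lesssim W_iJ^{-0.4}$ or $|\hat z_{ij}-z_{ij}|\lesssim v_{ij}/M'_j\lesssim1/K$. So $v(\hat z_{ij})\le\kappa W_i$.

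Let $\delta_{ij}$ be the deviation of the conditional mean from $z_{ij}$, now for all inner columns. The second inequality of Lemma 6 bounds $C_\lambda\mathcal C(\sum_j(\hat z_{ij}-z_{ij}))$ by
$$4\lambda d_i(\bar\delta_i)+4\lambda\sum_{j\text{ exc}}D(z_{ij}+\delta_{ij}\|z_{ij}).$$
The last terms are controlled by (13) at the conditional mean, where $\mathcal K=0$. Altogether,
$$\log a(u')\le O(\log N)+C\sum_{j\text{ normal}}Y_j+4\lambda\sum_id_i(\bar\delta_i)+\sum_{j\text{ exc}}(C'\lambda I'_j+C). \tag{14}$$
Here $Y_j$ collects the terms of the functions $e(\hat z)$ that lie in column $j$, and $C'$ does not depend on $\lambda$. By Hölder's inequality, it suffices to show that the exponential of each of the three sums has twelfth moment $N^{O(1)}$.

By (11), $Y_j\lesssim\xi'_j\omega_j$, where $\omega_j=\sum_iv_{ij}^2/(W_iV_j'^\circ)$. We have $\omega_j\lesssim1/J$ and $\sum_j\omega_j\le\sum_i1/i$. Both alternatives of Lemma 9 give $Y_j\lesssim1$ on normal columns. Since $\mathrm E\xi'_j\lesssim1$, independence settles the first sum.

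For the third sum, take $12C'\lambda\le\frac12$. Then column $j$ contributes a factor $1+O(J^{-3/2})$.

For the second sum, choose a row $i_l\in[2^l,2^{l+1})$ for each $l$, and let $S_l$ be the set of integers in $(2^{l-1},2^l]$. By (4) and Chernoff's bound, the probability that all $\bar\delta_{i_l}$ have prescribed signs and satisfy $|S_l|d_{i_l}\ge k_l$ is at most $\exp(-\frac12\sum k_l)$. Summing over the signs and the integers $k_l\ge0$ gives
$$\mathrm E\exp\Big(\tfrac14\sum_l|S_l|d_{i_l}\Big)\le N^{O(1)}.$$
Average over the choices of the $i_l$. Jensen's inequality yields $\mathrm E\exp(\frac18\sum_id_i)\le N^{O(1)}$, which suffices for $\lambda\le1/384$. ∎

Part (c) rests on the following estimate. In its proof, constants may depend on $K$, and $\Lambda$ is large in terms of $K$.

**Lemma 10.** *Let $\Lambda\ge C\log N$. For each corner there are sets $\mathcal U,\mathcal U'$, whose complements have $\mu$-measure and $\nu$-measure at most $N^Ce^{-\Lambda}$ respectively, such that*
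$$\sum_{u\in\mathcal U,\ u'\in\mathcal U'}\mu(u)\nu(u')\rho(u,u')^2\le e^{C\Lambda}.$$

*Proof.* Let $J_0$ be a large constant. Now call an inner row $i$ *normal* if $J=i/\Lambda\ge J_0$ and $I_i(u_i)\le3\log J$, and *exceptional* otherwise. Do the same for columns.

Say that a property holds *typically* if it fails with probability at most $N^Ce^{-\Lambda}$. The sets $\mathcal U,\mathcal U'$ are defined by the typical properties below and their transposes. By Lemma 9 and an exponential moment bound,
$$\sum_i\Pr[i\text{ exceptional}]\lesssim\Lambda,\qquad\text{and typically}\quad\sum_{i\text{ exc}}(1+I_i)\lesssim\Lambda. \tag{15}$$

Let $Q$, $Q_i$ and $Q'_j$ be the sums of $\theta(z_{ij})$ over the corner, over its row $i$ and over its column $j$. By Lemma 8(b), $\theta(z_{ij})\asymp Q_iQ'_j/Q$.

**Case 1: $Q\ge\Lambda$.** Give a normal row the base $b=z^{u_i}$, the scale $V_i=V(b)$ and $\hat\xi_i=\xi_i(u_i)$. Give an exceptional row the base $b=z$, the scale $V_i=1+V(z_{B_i})$ and $\hat\xi_i=1$. Put $\delta=b-z$. Define $b',\delta',\hat\xi'$ likewise for columns. A normal line with sum zero has $y=b=0$ and needs no error term.

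On inner cells put
$$p_{ij}=v_{ij}/V_i^\circ,\qquad q_{ij}=v_{ij}/V_j'^\circ,\qquad p_j=\max_ip_{ij}\le1/j,\qquad q_i=\max_jq_{ij}\le1/i.$$
Then $\sum_jp_{ij}\le1$ and $\sum_iq_{ij}\le1$. Since $V_j'^\circ\gtrsim Q'_j$, a row with $M_i\le1$ has $q_i\lesssim M_i/Q$. So Lemma 9 gives
$$q_i\hat\xi_i\lesssim1/\Lambda\quad(i\ge\Lambda),\qquad p_j\hat\xi'_j\lesssim1/\Lambda\quad(j\ge\Lambda). \tag{16}$$
By Bernstein's inequality, typically
$$\sum_jp_{ij}\hat\xi'_j\lesssim1\ \text{ for all }i,\qquad\sum_iq_i\hat\xi_i\lesssim\Lambda. \tag{17}$$

Define two functions of $u_i$:
$$Y_i=\sum_j\frac{z^{u_i}_{ij}-z_{ij}}{v_{ij}}\,\delta'_{ij},\qquad U_i=\sum_j\frac{v(b_{ij})}{v_{ij}\sqrt{V_i}}\,\delta'_{ij},$$
with $U_i=0$ when $b=0$. By (11), the coefficients of $\delta'_{ij}$ are at most $\sqrt{\xi_i/V_i^\circ}$ in modulus. We claim that a typical $u'$ satisfies
$$\sum_i\mathrm E_\mu(Y_i^2+U_i^2)\lesssim\Lambda,\qquad|Y_i|\mathbf 1_{\text{normal}}+|U_i|\lesssim1\ \text{ for all }i\ge\Lambda\text{ and all }u_i. \tag{18}$$

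We use Talagrand's inequality in the following form [5]. Consider independent centred vectors in a Hilbert space, each of norm at most $\beta_0$. Suppose that their total second moment is at most $\beta_1^2$, and that their total variance in any unit direction is at most $\beta_2^2$. Then, with probability at least $1-e^{-\Lambda}$, their sum has norm $O(\beta_1+\beta_2\sqrt\Lambda+\beta_0\Lambda)$.

In $\bigoplus_iL^2(\mu_{B_i})$, each of $(Y_i)$ and $(U_i)$ is a sum of independent vectors, one for each column. The vector of column $j$ vanishes unless that column is normal. Its squared norm is $O(\xi'_j\sum_ip_{ij}q_{ij})$. So $\beta_0^2\lesssim1/\Lambda$ and $\beta_1^2\lesssim\log N$. Its squared inner product with a unit vector $(f_i)$ is at most
$$C\xi'_j\Big(\sum_i\|f_i\|\sqrt{p_{ij}q_{ij}}\Big)^2\le C\xi'_j\sum_i\|f_i\|^2p_{ij}.$$
So $\beta_2\lesssim1$.

These vectors would be centred if they were not set to zero on exceptional columns. By Cauchy–Schwarz, the last display and (15), the mean of their sum has norm $O(\sqrt\Lambda)$. This proves the first part of (18).

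For the second part, fix $i$ and $u_i$. By (16), the summands are $O(1/\Lambda)$ and their total variance is $O(1/\Lambda)$. The same Cauchy–Schwarz argument bounds the mean by $O(1)$. The inequality above and a union bound complete (18).

We now bound $\rho$ on $\mathcal U\times\mathcal U'$. On an inner cell put $\sigma=\delta\delta'/v$. By (11) and (16),
$$\sigma_{ij}^2\le p_{ij}q_{ij}\hat\xi_i\hat\xi'_j,\qquad|\sigma_{ij}|\lesssim1/\Lambda.$$
Define $\hat z$ by $\theta(\hat z)=\theta(b)\theta(b')/\theta(z)$. Direct calculation gives
$$D(y\|z)-D(y\|b)-D(y\|b')=-\log(1-\sigma)-D(y\|\hat z),$$
$$\hat z-b=\frac{v(b)\,\delta'}{v\,(1-\sigma)},\qquad\frac{1+\hat z}{1+b}=\frac{1+b'}{(1+z)(1-\sigma)} .$$
By (11) and (17), row $i$ therefore satisfies
$$e(\hat z)\lesssim\sum_jp_{ij}q_{ij}\hat\xi_i\hat\xi'_j\lesssim q_i\hat\xi_i\lesssim1,\qquad\sum_j\frac{\hat z_{ij}-b_{ij}}{\sqrt{V_i}}=U_i+O(q_i\hat\xi_i).$$
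Hence its error term satisfies $\mathcal E(\hat z)\lesssim q_i\hat\xi_i+U_i^2$.

Lemma 6 applies to this row. Indeed, (16) gives $b_{ij}\le2\sqrt{W'_j}$. By Lemma 8(d), $v(b_{ij})\le CV_i/K$ with $C$ independent of $K$. Also $(\hat z_{ij}-b_{ij})^2\lesssim V_i/\Lambda$. The same holds for columns.

In (12), use Lemma 5(b) for the conditioned law of each normal line, and Lemma 5(a) for each exceptional line. Then use Lemma 6, (15) and (17). We obtain
$$\log\rho\le C\Lambda+\sum_{i\text{ normal}}Y_i+C\sum_iU_i^2+C\sum_jU_j'^2 .$$

Fix a typical $u'$. For $i<\Lambda$, the term of row $i$ does not depend on $u_i$. The terms of the other rows are independent and bounded. Since $\mathrm E_\mu Y_i=0$,
$$|\mathrm E_\mu Y_i\mathbf 1_{\text{normal}}|\le\mathrm E_\mu Y_i^2+\Pr[i\text{ exceptional}].$$
By (15) and (18), the exponential of the row terms has fourth moment at most $e^{C\Lambda}$. The same is true of the column terms for a fixed typical $u$. Cauchy–Schwarz completes Case 1.

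**Case 2: $Q<\Lambda$.** By Lemma 8, a row with $J\ge J_0$ has $M_i\asymp Q_i\lesssim1/J$. By Lemma 9, every normal line has sum $O(1)$.

Let $k$ be the total of the sums of all normal lines. The expected number of nonzero normal lines is $O(Q)$. Apply Chernoff's bound separately to rows and to columns. It shows that typically
$$k+k\log(1+k/Q)\lesssim\Lambda .$$

In (5), use $\varphi\le0$ and $h_u(\alpha)\ge(\sum\alpha_j)^u/u!$. For a normal row this gives
$$\mathcal D\ge\sum_{B_i}D(y\|z)+u_i\log Q_i-C(u_i+Q_i).$$
For an exceptional line use Lemma 5(a). By Lemma 6, its term $\mathcal E(y)$ is at most $4\lambda\sum D(y\|z)$ over the cells where it meets exceptional lines, plus $C\sum(y+z)$ over the cells where it meets normal lines.

On cells of normal lines we have $y\lesssim1$, so $D(y\|z)\ge y\log(y/\theta(z))-Cy$. Substituting in (12) gives
$$\log\rho\le C\Lambda+\sum y_{ij}\log(w_{ij}/y_{ij}).$$
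The sum is over the cells of normal lines with $y_{ij}>0$. The number $w_{ij}$ is $\theta(z_{ij})$, divided by $Q_i$ if row $i$ is normal and by $Q'_j$ if column $j$ is normal.

Over these cells, $\sum w_{ij}\lesssim(Q+k)^2/Q$ and $k/2\le\sum y_{ij}\le k$. By the log-sum inequality, the last sum is at most $C(Q+k+k\log(1+k/Q))\lesssim\Lambda$. ∎

**Proof of (c).** If one side of the cut has fewer than $K$ columns, the rank is $N^{O(1)}$, and (b) suffices. Otherwise the cut splits the band into two corners, and
$$a(u'_L,u'_R)=\sum_u\mu(u)\,\rho_L(u,u'_L)\,\rho_R(r-u,u'_R),$$
where $r$ is restricted to the band. Keep only the terms in which all arguments lie in the sets of Lemma 10. After multiplication by $\sqrt\nu$, the result is a product of two matrices of Euclidean norm at most $e^{C\Lambda}$. So its nuclear norm is at most $e^{2C\Lambda}$.

The remainder $a_0$ satisfies $0\le a_0\le a$. Apply (b) to the band and to the two transposed corners. Hölder's inequality then gives $\|a_0\|_{L^1(\nu)}\le N^Ce^{-\Lambda/2}$. Finally,
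$$\|a_0\|_{L^2}\le\|a_0\|_{L^1}^{1/3}\|a\|_{L^4}^{2/3}\le N^Ce^{-\Lambda/6}.\qquad∎$$

## 4 Bounds on the error and the running time

### 4.1 Margins of polynomial size

**Theorem 11.** *The algorithm of Section 2 runs in time polynomial in $N/\varepsilon$, and its output has relative error at most $\varepsilon$.*

*Proof.* We first show that
$$\|\mathcal T^0_t\|\le N^Ce^{C\Lambda_0},\qquad\|(\mathcal T_t-\mathcal T_t^0)\psi_{t-1}\|+\|(\mathcal T_t-\mathcal T^0_t)^*\chi_t\|\le N^Ce^{-c\Lambda_0}. \tag{19}$$
Fix the border coordinates of $u'$ and $x$, in one of $N^{O(1)}$ ways. The corresponding part of $\langle f\sqrt{\nu_t},\mathcal T_t(f'\sqrt{\nu_{t-1}})\rangle$ is $\mathrm E[f(u')f'(u'-x)k(x)]$. The expectation is over the independent line laws of the inner columns. The kernel $k$ vanishes unless $\sum x_j=r_t$. With $z,\tilde z$ referring to row $t$, it satisfies
$$k(x)\lesssim\sqrt{W_t}\prod_{\text{border}}\gamma_{\tilde z_j}(x_j)\prod_{\text{inner}}\Big(\frac{\theta(\tilde z_j)}{\theta(z_j)}\Big)^{x_j-z_j}.$$

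For a retained $x$, the sum of $x_j-z_j$ over inner cells is minus the sum over border cells. It is therefore $O(\Lambda_0\sqrt{W_t})$. By Lemma 4(a), the last product is at most $e^{C\Lambda_0}$. This gives the first bound in (19).

By (3), the same product has bounded eighth moment. A discarded $x$ has an inner coordinate in an event of probability $O(e^{-c\Lambda_0})$, or a border factor of that size. Hölder's inequality and Theorem 2(b) give the second bound.

Let $f^*=(\psi_t)$, so that $\|f^*\|\le N^C$. Choose $C_2$ so that $\|\mathcal Af^*-b\|\le R^{-C_1}/4$. Then choose $C_3$ so that $\|\mathcal A\|^2\le R^{C_3}$. Expanding the square shows that each gradient step decreases $\|f-f^*\|^2$ by at least
$$\Delta=R^{-2C_1-C_3}/2.$$

A thresholding step removes from $f_t$ an orthogonal part $f^-$ of operator norm at most $R^{-C_4}$. By Theorem 2(c), it changes the squared distance by
$$2\langle f^-,\psi_t\rangle-\|f^-\|^2\le2R^{-C_4}e^{C\Lambda}+N^{2C}e^{-\Lambda/3}.$$
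Choose $\Lambda=O(\log R)$, and then $C_4$, so that this is at most $\Delta/(4mn)$.

Each pass of the loop thus decreases the squared distance by at least $\Delta/2$. So the number of passes is polynomial, and $\|f\|\le N^C$ throughout. Thresholding leaves rank at most $\|f\|^2R^{2C_4}$ at its cut. It acts by a projection on the later coordinates, so it does not increase ranks at earlier cuts. All representations therefore have polynomial size.

These inequalities have inverse-polynomial slack. They remain valid if each operation is carried out with exponentially small error, so polynomially many bits of precision suffice.

At termination, use
$$\langle f_t,\chi_t\rangle-\langle f_{t-1},\chi_{t-1}\rangle=\langle f_t-\mathcal T_t^0f_{t-1},\chi_t\rangle-\langle f_{t-1},(\mathcal T_t-\mathcal T_t^0)^*\chi_t\rangle .$$
Summing over $t$ gives $\big|Z-|\Sigma_{r,s}|\big|\le Z_0N^CR^{-C_1}$, where $C$ does not depend on $C_1,\dots,C_4$. By Theorem 2(a), this is at most $\varepsilon|\Sigma_{r,s}|$ for large $C_1$. ∎

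### 4.2 Margins in binary

**Proof of Theorem 1.** Write $b=(r,s)$ and $f(b)=\log|\Sigma_b|$. Put $d=m+n$, and let $P=\lceil d/\varepsilon\rceil^C$ for a large $C$. Zero lines are deleted, and an instance with one row or one column has count 1.

Suppose that the smallest margin $h$ belongs to a row; otherwise transpose. Let $b^-$ be $b$ without that row. Then
$$|\Sigma_b|=\sum_x|\Sigma_{b^--x}|,$$
where $x$ runs over the ways to distribute $h$ among the columns. Put $x^0=(\lceil h/2\rceil,\lfloor h/2\rfloor,0,\dots,0)$. It suffices to approximate the ratio $|\Sigma_b|/|\Sigma_{b^--x^0}|$ with relative error $c\varepsilon/d$, since fewer than $d$ such ratios multiply to the answer.

*Reducing the large margins.* While some row sum and some column sum both exceed $hP$, decrease both equally until one equals $hP$. After at most $d$ such operations, the total is at most $dhP$. We claim that each operation changes the ratio by a factor $\exp(O(d^3/P))$.

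Let $e$ raise the two chosen margins by one, and put $\partial(b)=f(b+e)-f(b)$. Let $e'$ move one unit between two column sums. In terms of net outflows, write $e=e_p-e_q$ and $e'=e_k-e_l$. Then $e'-e=(e_k-e_p)+(e_q-e_l)$. Lemma 3, with centres $p$ and $q$, gives
$$\partial(b+e)\le\partial(b+e')\le\partial(b-e).$$
The vectors $x$ and $x^0$ differ by at most $h$ unit moves. Sum these inequalities along the operation. The sum telescopes, and $f(b^--x)-f(b^--x^0)$ changes by at most $2h\max|\partial|$. The maximum is over points where both chosen margins are at least $hP/2$.

To bound $\partial$, note that when $r_1$ and $s_1$ are the largest margins,
$$f(b)=\sum_{i,j\ge2}\log(1+\min\{r_i,s_j\})+O(d^3). \tag{20}$$
The upper bound is clear. For the lower bound, average the tables that maximize the individual cells, and round. This gives a table with entries at least $\lfloor\min\{r_i,s_j\}/(mn)\rfloor$. Its cells with $i,j\ge2$ can be raised independently by up to $\min\{r_i,s_j\}/(mn)^2$, with the first row and column absorbing the change.

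By (20), $f$ changes by $O(d^3)$ over $\lfloor hP/4\rfloor$ steps in either direction along $e$. By Lemma 3, $f$ is concave along $e$. Hence $|\partial|\lesssim d^3/(hP)$, which proves the claim.

*Rescaling.* If $h\le P$, both instances in the ratio now have total at most $dP^2$, and Theorem 11 applies. Otherwise all their margins are at least $h/3$. In this case we compare counts with volumes, as in [10].

Let $\mathrm{vol}(b)$ be the volume of the transportation polytope in the coordinates $i,j\ge2$. Let $b_0$ be the margins of the constant matrix with entries $mn$. Rounding by unit cubes gives
$$\mathrm{vol}(b-b_0)\le|\Sigma_b|\le\mathrm{vol}(b+b_0).$$
The volume is monotone in the margins and homogeneous of degree $(m-1)(n-1)$. Let $\tilde b$ be integer margins within $d$ of $bP/h$ in each coordinate. Then
$$|\Sigma_b|=(h/P)^{(m-1)(n-1)}\,|\Sigma_{\tilde b}|\,\exp(O(d^5/P)).$$
The total of $\tilde b$ is $O(dP^2)$. Apply this to both instances in the ratio, and use Theorem 11. All errors are small enough by the choice of $P$. ∎

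## 5 Conclusion and further questions

We have given a deterministic fully polynomial approximation scheme for the number of contingency tables with arbitrary dimensions and margins. The error and bias guarantees of Kijima and Matsui therefore need neither a sampler nor random bits.

Two questions remain. The first is to obtain a practical running time, since our constants make the exponent very large. The second is to allow individual cell bounds, as the randomized scheme of [17] does. Our proof uses the fact that larger margins give larger cell means, and this fails under cell bounds. A deterministic scheme for that problem would include one for the permanent of a 0–1 matrix.

## References

1. N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," *STOC* (2017).
2. N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," *FOCS* (2019).
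3. M. Bachmayr and R. Schneider, "Iterative methods based on soft thresholding of hierarchical tensors," *Found. Comput. Math.* 17 (2017).
4. A. Barvinok and J. A. Hartigan, "An asymptotic formula for the number of non-negative integer matrices with prescribed row and column sums," arXiv:0910.2477.
5. O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math.* 334 (2002).
6. P. Brändén, J. Leake and I. Pak, "Lower bounds for contingency tables via Lorentzian polynomials," arXiv:2008.05907.
7. X. Chen and K. Liu, "An FPRAS for counting common bases of two matroids," arXiv:2610.06724.
8. M. Cryan and M. Dyer, "A polynomial-time algorithm to approximately count contingency tables when the number of rows is constant," *STOC* (2002).
9. M. Dyer and C. Greenhill, "Polynomial-time counting and sampling of two-rowed contingency tables," *Theoret. Comput. Sci.* 246 (2000).
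10. M. Dyer, R. Kannan and J. Mount, "Sampling contingency tables," *Random Structures and Algorithms* 10 (1997).
11. B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.* 36 (1965).
12. T. Feder and M. Mihail, "Balanced matroids," *STOC* (1992).
13. P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala and E. Vigoda, "An FPTAS for #Knapsack and related counting problems," *FOCS* (2011).
14. L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," preprint (2011).
15. S. Kijima and T. Matsui, "Approximate counting scheme for $m\times n$ contingency tables," METR 2003-01, University of Tokyo (2003).
16. J. Leake and M. Mohammadi Yekta, "Log-concavity and approximate counting for totally unimodular polytopes," arXiv:2609.39917.
17. OpenAI, "Exact uniform sampling of contingency tables with arbitrary margins" and "An FPRAS for cell-bounded contingency tables," preprints, github.com/openai/math (2026).
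18. I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.* 33 (2011).
19. M. Singh and N. K. Vishnoi, "Entropy, optimization and counting," *STOC* (2014).
20. F. Verstraete and J. I. Cirac, "Renormalization algorithms for quantum-many body systems in two and higher dimensions," preprint (2004).
21. P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inform. Theory* 59 (2013).
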